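\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\begin{center}
{\LARGE\bf Discrimination between dependent and independent samples by the higher order statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction.}

Inference about the tail of a distribution is usually based on the higher order statistics $X_{(n)}\ge\dots\ge X_{(n-k)}$, where $k=k_n$ is an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. For densities of Weibull type, such as $C\exp(-x^\gamma)$, and of log-Weibull type, such as $C\exp(-(\ln x)^\gamma)$, Rodionov (2016) studied the likelihood ratio $R_n$ of these statistics under two close values of $\gamma$ and obtained normal limits for $\ln R_n$. Further tests are given in Rodionov (2017, 2023). All of them are derived for independent observations, whereas the precipitation, flood and financial records to which such models are fitted are time series. For a time series, the likelihood of the higher order statistics is a sum over all ways of placing them in time, and it is hard to use directly.

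We therefore ask when the likelihood of an independent sample remains correct. Let $(X_i)$ be strictly stationary with a continuous marginal distribution function $F$, and let $(X_i^*)$ be independent with the same $F$. Put
\[
\Delta_{n,k}=\TV\big((X_{(n)},\dots,X_{(n-k)}),\,(X^*_{(n)},\dots,X^*_{(n-k)})\big),
\]
where $\TV$ is the total variation distance between the laws. If $\Delta_{n,k}\to0$, then all limit laws, levels and power bounds for procedures based on these statistics carry over to the series at once. Otherwise the level of some test does not.

Earlier work is of two kinds. Weak limit theorems treat particular statistics or the tail empirical process, see Watts, Rootz\'en and Leadbetter (1982), Hsing (1991), Drees (2000), and Kulik and Soulier (2011). They allow large $k$, but they do not control the likelihood, and so they do not bound the power of arbitrary tests. Bounds in total variation follow from coupling, see Rootz\'en (1983), or from the Chen--Stein method, see Arratia, Goldstein and Gordon (1989) and Barbour, Holst and Janson (1992). For the whole point process these bounds contain the expected number of pairs of exceedances that are close in time. This forces $k=o(\sqrt n)$, and $k\le n^{(1-a)/2+o(1)}$ for a Gaussian autoregression with coefficient $a>0$. Compound Poisson approximation, see Barbour, Novak and Xia (2002), allows close pairs but keeps them in the approximating law.

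Order statistics carry no time labels, so the independent law can be correct even when the sample contains a great many clusters. In this work we find a necessary and sufficient condition for this, for absolutely regular sequences with clusters of bounded size. We assume no Markov property, no densities and no domain of attraction. The condition holds for ARMA processes with Weibull-type innovations for all $k\le n^{1-\varepsilon}$, under a mild restriction when $\gamma\le1$. For autoregressions with log-Weibull innovations we find the exact range of $k$, which changes abruptly at tails of log-normal type.

That discarding labels can hide dependence is known from the broken sample problem, see Bai and Hsing (2005) and Gong, Wu and Xu (2026), and from permutation mixtures, see Han and Niles-Weed (2024). The second moment of a likelihood ratio is the main tool there. Our argument does not use this moment, which may be infinite in our setting.

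\section{Main results.}

Put $\Fb=1-F$ and $U_i=\Fb(X_i)$, so that large observations become small uniform variables. Given $p=p_n$, we call $i$ an \emph{exceedance} if $U_i\le p$. Let $D_n(p)$ be the total variation distance between
\[
\xi_n(p)=\sum_{i=1}^n\delta_{U_i}1\{U_i\le p\}
\]
and the Poisson process of rate $n$ on $[0,p]$. It is nondecreasing in $p$. For an independent sample it is the distance between a binomial and a Poisson law, hence at most $p$, and the $(k+1)$th smallest $U_i$ is $(1+o_P(1))k/n$. By coupling it follows that, for intermediate $k$ and fixed $0<\varepsilon<1$,
\begin{equation}\label{sandwich}
D_n\big((1-\varepsilon)k/n\big)-o(1)\le\Delta_{n,k}\le D_n\big((1+\varepsilon)k/n\big)+o(1).
\end{equation}
So it is enough to study $D_n(p)$.

Let $\beta(l)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i>l}$ and the product of their laws. We assume that $np\to\infty$, and that the following conditions hold for some integers $w=w_n\to\infty$ and a fixed integer $m\ge1$.
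\begin{enumerate}
\item[\bf A1] $n\beta(\lfloor\varepsilon w\rfloor)\to0$ for every $\varepsilon>0$, and $wp=O(n^{-\delta})$ for some $\delta>0$.
\item[\bf A2] $\displaystyle \varepsilon_n:=n\sum_{0<j_1<\dots<j_m\le mw}P(U_0\le p,\,U_{j_1}\le p,\dots,U_{j_m}\le p)\to0.$
\end{enumerate}
If $\beta$ decreases geometrically and $p\le n^{-\varepsilon}$, then A1 holds with $w=\lceil\ln^2n\rceil$. Condition A2 excludes clusters of more than $m$ exceedances. The case $m=1$ is the classical one, in which close pairs do not occur.

For $r\ge2$ let $M_r$ be the sum of the laws of $(U_{j_1},\dots,U_{j_r})$ over all tuples of distinct integers with $j_1=0$ and $\max_s j_s-\min_s j_s\le w$. Let $c_r$ be its Lebesgue density, with $c_r=\infty$ on a null set that carries the singular part. Define
\[
J_{n,r}(p)=n\int_{[0,p]^r}\min\Big(1,\frac{c_r}{n^{r-1}}\Big)\,dM_r .
\]

\begin{theorem}
Under the conditions A1--A2,
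\[
D_n(p)\to0\quad\text{if and only if}\quad J_{n,r}(p)\to0\ \text{ for }r=2,\dots,m.
\]
\end{theorem}

\begin{remark}\rm
Since $\min(1,t)\le t^{1/(r-1)}$, for absolutely continuous $M_r$ we have
\begin{equation}\label{simple}
J_{n,r}(p)\le\int_{[0,p]^r}c_r^{\,r/(r-1)}(t)\,dt .
\end{equation}
The terms with $r\ge3$ cannot be left out of the theorem. To see this, form a stationary sequence from independent pieces, each of which is, with equal probabilities, a uniform variable or a triple $(V,V',V+V'\bmod1)$ with independent uniform $V,V'$. This sequence is pairwise independent. Yet $\xi_n(p)$ contains two points together with their sum, with probability tending to one, as soon as $np^2\to\infty$.
\end{remark}

The proof of Theorem 1 is organized as follows. Lemma 3 replaces $\xi_n(p)$ by a Poisson cluster process. Lemma 1, the main step, bounds the distance from such a process to a Poisson process, with a constant that does not depend on the number of points. This is easy when isolated points are plentiful everywhere. They need not be, since a very large observation may always have large neighbours, and we overcome this by an induction on the size of the error. Lemma 2 gives the converse by means of an explicit test.

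We now turn to Weibull and log-Weibull tails. Causal ARMA processes whose independent innovations $\eta_i$ have a density and a finite variance have geometrically decreasing $\beta$, see Mokkadem (1988).

\begin{theorem}
Let $X_i=\sum_{t\ge0}a_t\eta_{i-t}$, $a_0=1$, be a causal ARMA process with innovation density $q(x)=C\exp(-|x|^\gamma)$, $\gamma>0$. If $\gamma\le1$, suppose that $\max_t|a_t|$ is attained at only one index. Then $\Delta_{n,k}\to0$ whenever $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$.
\end{theorem}

Next let $X_i=aX_{i-1}+\eta_i$, $0<a<1$, with the innovation density
\begin{equation}\label{LW}
q(x)=C\exp(-S(|x|)),\qquad S(x)=b\ln^\gamma(x+e^\gamma),\qquad b>0,\ \gamma>1.
\end{equation}
The shift makes $S$ concave on $[0,\infty)$. Put $\vartheta=0$ if $\gamma<2$, $\vartheta=2b\ln(1/a)$ if $\gamma=2$, and $\vartheta=\infty$ if $\gamma>2$. Define $x_n$ by $\Fb(x_n)=1/n$, and put $k_n^*=n\Fb(ax_n)$.

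\begin{theorem}
Let $k$ be any intermediate sequence.
\begin{enumerate}
\item[(a)] If $\vartheta>1$, then $\Delta_{n,k}\to0$.
\item[(b)] If $\vartheta<1$, then $\Delta_{n,k}\to0$ if and only if $k/k_n^*\to0$.
\item[(c)] If $\vartheta=1$, then $\Delta_{n,k}\to0$ if and only if $\limsup\,\ln k/\ln k_n^*\le1$.
\end{enumerate}
Here $\ln k_n^*\sim\gamma b^{1/\gamma}\ln(1/a)\,(\ln n)^{1-1/\gamma}$.
\end{theorem}

Weak limits for the extremes of such linear processes are due to Rootz\'en (1986) and Davis and Resnick (1988). They do not distinguish the three cases of Theorem 3, in each of which the extremal index is one. The cause of the transition is that a large value $x$ is followed by $ax+O(1)$. In case (b) the sample is so sparse near $ax_n$ that this second value can be recognized without its time label.

Increasing transformations of the data do not change $\Delta_{n,k}$. So these results apply with arbitrary continuous marginals; for instance, Theorem 2 with $\gamma=2$ covers all Gaussian ARMA copulas. This brings us back to close hypotheses.

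\begin{corollary}
Let $X_i=F_\gamma^{\leftarrow}(1-U_i)$, where $\{F_\gamma\}$ is any family of continuous distribution functions and $(U_i)$ is a stationary uniform sequence with $\Delta_{n,k}\to0$. Then every statistic based on $X_{(n)},\dots,X_{(n-k)}$, in particular $\ln R_n$, has the same limit laws as under independence, along any sequence of parameters. For any simple hypotheses $\gamma_n$ and $\gamma_n'$, the Neyman--Pearson test of level $\alpha\in(0,1)$ built from these order statistics as if the data were independent has asymptotic level $\alpha$. It is asymptotically most powerful among all tests of asymptotic level $\alpha$ based on them, including tests that know the law of $(U_i)$.
\end{corollary}

\begin{remark}\rm
Theorem 1 does not cover long memory, $k=n^{1-o(1)}$, or clusters of unbounded size. Theorem 3(a) involves the last two, and we prove it by a separate argument. We do not know a general criterion in that range.
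\end{remark}

\section{Auxiliary lemmas}

Below, $c$ and $C$ are positive constants that do not depend on $n$. A \emph{configuration} is a finite counting measure $\zeta$ on $[0,1]$, and $\zeta^{(r)}$ counts the ordered $r$-tuples of its different members. Convolution of laws refers to addition of configurations.

A \emph{cluster measure} is a finite measure $\nu$ on configurations of $1$ to $m$ points whose \emph{intensity} $\mu=\int\zeta\,\nu(d\zeta)$ has no atoms. Let $P_\nu$ be the law of the sum of the configurations in a Poisson process with mean measure $\nu$, so that $P_{\nu+\nu'}=P_\nu*P_{\nu'}$. Let $\Pi_\mu$ be the law of the Poisson process on $[0,1]$ with intensity $\mu$. Put
\[
K_r=\int\zeta^{(r)}\nu(d\zeta),\qquad\kappa_r=\frac{dK_r}{d\mu^r},\qquad J_r(\nu)=\int\min(1,\kappa_r)\,dK_r .
\]
We take $\kappa_r$ symmetric, and infinite on a null set that carries the singular part. Finally, put
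\[
J(\nu)=\sum_{r=2}^mJ_r(\nu),\qquad d(\nu)=\TV(P_\nu,\Pi_\mu).
\]
To \emph{dissolve} a part of $\nu$ means to replace it by one-point clusters of the same intensity. This preserves $\mu$, and changes $P_\nu$ by at most the total intensity of that part.

\begin{lemma}
$d(\nu)\le C_m\sqrt{J(\nu)}$, where $C_m$ depends only on $m$.
\end{lemma}
\textbf{Proof.} Suppose first that all $K_r$ are absolutely continuous with respect to $\mu^r$, and put
\[
\chi(\nu)^2=\sum_{r=2}^m\int\kappa_r^2\,d\mu^r .
\]
In Steps 1--4 we show that $d(\nu)\le C_m\chi(\nu)$.

\emph{Step 1: adding a Poisson process.} We claim that
\begin{equation}\label{smooth}
\TV(P_\nu*\Pi_\mu,\Pi_{2\mu})\le\chi(\nu).
\end{equation}
For a function $0\le\varphi\le1$ put $\nabla_x\varphi(\zeta)=\varphi(\zeta+\delta_x)-\varphi(\zeta)$ and $\nabla^r_{x_1,\dots,x_r}=\nabla_{x_1}\cdots\nabla_{x_r}$. Then
\[
\varphi(\xi+\zeta)-\varphi(\xi)=\sum_{r\ge1}\frac1{r!}\int\nabla^r\varphi(\xi)\,d\zeta^{(r)}.
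\]
Let $\xi_t$ have the law $P_{t\nu}*\Pi_{(2-t)\mu}$, $0\le t\le1$. When this compound Poisson law is differentiated in $t$, the terms with $r=1$ cancel, and
\[
\frac d{dt}E\varphi(\xi_t)=\sum_{r=2}^m\frac1{r!}\int E\nabla^r\varphi(\xi_t)\,\kappa_r\,d\mu^r .
\]
For a Poisson process $\xi$ of intensity $\mu$ and a bounded function $\psi$, Theorem 1.1 of Last and Penrose (2011) states that
\[
\Var\psi(\xi)=\sum_{r\ge1}\frac1{r!}\int(E\nabla^r\psi(\xi))^2d\mu^r .
\]
Write $\xi_t=\xi+\xi'$ with independent summands and take $\psi=E\varphi(\cdot+\xi')$. By the Cauchy--Schwarz inequality the derivative is at most $\chi(\nu)$ in absolute value. This proves (\ref{smooth}).

\emph{Step 2: halving.} We work in the convolution algebra, in the manner of Le Cam (1960). With $P=P_{\nu/2}$ and $\Pi=\Pi_{\mu/2}$,
\[
P*P-\Pi*\Pi=(P-\Pi)*(P-\Pi)+2(P-\Pi)*\Pi .
\]
Halving $\nu$ multiplies $\int\kappa_r^2d\mu^r$ by $2^{r-2}$. So $\chi(\nu/2)\le A\chi(\nu)$, where $A=2^{m/2}$, and (\ref{smooth}) gives
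\begin{equation}\label{half}
d(\nu)\le2d(\nu/2)^2+2A\chi(\nu).
\end{equation}

\emph{Step 3: slicing.} Let $\chi(\nu)\le1/4$ and let $N$ be a positive integer. We construct at most $N$ cluster measures $\nu'_i$, with intensities at most $\mu$, such that
\begin{equation}\label{slice}
d(\nu)\le\sum_i d(\nu'_i),\qquad\chi(\nu_i')\le A\chi(\nu)/\sqrt N .
\end{equation}
Put $B_0=[0,1]$ and
\[
B_{j+1}=\Big\{x\in B_j:\ \int_{B_j}\kappa_2(x,y)\,\mu(dy)>\frac12\Big\}.
\]
Then $\mu(B_{j+1})\le2K_2(B_j\times B_j)\le2\chi(\nu)\mu(B_j)\le\mu(B_j)/2$. Hence the injective function $\rho$, given by $\rho(x)=j+x/2$ on $B_j\setminus B_{j+1}$, is defined $\mu$-almost everywhere. By construction,
\begin{equation}\label{order}
\int1\{\rho(y)>\rho(x)\}\,\kappa_2(x,y)\,\mu(dy)\le\frac12 .
\end{equation}

For an interval $T$, let $\nu_T$ be the restriction of $\nu$ to the clusters on which the maximum of $\rho$ lies in $T$. Let $\kappa_{r,T}$ be the density of $\int\zeta^{(r)}\nu_T(d\zeta)$ with respect to the original $\mu^r$, and put $\omega(T)=\sum_{r=2}^m\int\kappa_{r,T}^2d\mu^r$. The function $\omega$ is superadditive, because the densities are nonnegative. It is continuous in the endpoints of $T$ by dominated convergence, because $\mu$ has no atoms. Cutting off intervals with $\omega=\chi(\nu)^2/N$ one after another, we divide $[0,\infty)$ into at most $N$ consecutive intervals $T_1,T_2,\dots$ with $\omega(T_i)\le\chi(\nu)^2/N$.

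Let $\mu_i$ be the intensity of $\nu_{T_i}$. Let $\nu_i'$ consist of $\nu_{T_i}$ and of one-point clusters with intensity $\mu_1+\dots+\mu_{i-1}$. Now dissolve $\nu_{T_1},\nu_{T_2},\dots$ in turn. The change of law at the $i$th step is $P_{\nu_i'}-\Pi_{\mu_1+\dots+\mu_i}$ convolved with a probability measure. This gives the first inequality in (\ref{slice}). All clusters of $\nu_{T_i}$ lie in the set $\{\rho\in T_1\cup\dots\cup T_i\}$, and on this set $\mu_1+\dots+\mu_i\ge\mu/2$ by (\ref{order}). Therefore $\chi(\nu_i')^2\le2^m\omega(T_i)$, which is the second inequality.

\emph{Step 4: induction.} Fix $\lambda<\infty$. Let $\Psi(\varepsilon)$ be the supremum of $d(\nu)$ over all cluster measures with total intensity at most $\lambda$ and $\chi(\nu)\le\varepsilon$. Apply (\ref{half}), and then apply (\ref{slice}) to $\nu/2$ with $N=4A^4$. For $\varepsilon\le\varepsilon_0=1/(5AN^2)$ we obtain
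\begin{equation}\label{rec}
\Psi(\varepsilon)\le2N^2\Psi(\varepsilon/2)^2+2A\varepsilon .
\end{equation}
Dissolving all clusters of two or more points shows that $d(\nu)\le K_2([0,1]^2)\le\lambda\chi(\nu)$, so $\Psi(\varepsilon)\le\lambda\varepsilon$. Together with (\ref{rec}) this gives $\Psi(\varepsilon)\le3A\varepsilon$ for all sufficiently small $\varepsilon$. If this inequality holds at $\varepsilon/2$ and $\varepsilon\le\varepsilon_0$, then by (\ref{rec}) it holds at $\varepsilon$. Hence it holds for all $\varepsilon\le\varepsilon_0$. Neither $A$ nor $\varepsilon_0$ depends on $\lambda$, and $d\le1$. Thus $d(\nu)\le C_m\chi(\nu)$.

\emph{Step 5: truncation.} For a general $\nu$, dissolve the clusters that contain an $r$-tuple with $\kappa_r>1$ for some $r\ge2$. Their total intensity is at most $mJ(\nu)$. The resulting cluster measure has $\chi^2\le\sum_{r\ge2}\int_{\kappa_r\le1}\kappa_r^2d\mu^r\le J(\nu)$. So $d(\nu)\le mJ(\nu)+C_m\sqrt{J(\nu)}$, and the lemma follows since $d\le1$. $\blacksquare$

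\begin{lemma}
If $m$ is fixed and $d(\nu_n)\to0$, then $J(\nu_n)\to0$.
\end{lemma}
\textbf{Proof.} Suppose not. Keeping each point independently with probability $t$ does not increase $d$. It multiplies $K_r$ and $J_r$ by $t^r$ and leaves $\kappa_r$ unchanged. So, along a subsequence, we may assume that $J(\nu_n)$ equals a constant in $(0,1]$ and that every $J_r(\nu_n)$ converges. Let $r$ be the least index with a positive limit. We omit $n$ from now on.

For a function $h$ of several variables, let $\|h\|_*$ be the supremum of the $L^2$ norms, with respect to powers of $\mu$, of all functions obtained by fixing some of the variables. Fixing none or all of them is allowed. Put $g_0=\min(1,\kappa_r)$, and for $1\le s<r$ put
\[
B_s=\Big\{x\in[0,1]^s:\ \int g_0(x,y)\,\mu^{r-s}(dy)>m^r\Big\}.
\]
The $s$-dimensional marginal of $K_r$ is at most $m^rK_s$. Hence $\kappa_s>1$ holds $K_s$-almost everywhere on $B_s$. Thus $K_1(B_1)=0$, and $K_s(B_s)\le J_s\to0$ for $2\le s<r$. Let $g$ equal $0$ on the tuples that have a subtuple in some $B_s$, and equal $g_0$ elsewhere. Since $g^2\le g_0\le1$ and $\int g^2d\mu^r\le J_r\le1$, we have
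\begin{equation}\label{g}
\|g\|_*\le m^{r/2},\qquad\int g\,dK_r=J_r-o(1).
\end{equation}

For a bounded function $h$ on $[0,1]^j$ define the compensated integral
\[
I_j(h)(\zeta)=\sum_{V\subset\{1,\dots,j\}}(-1)^{j-|V|}\int h(x)\,\zeta^{(|V|)}(dx_V)\,\mu^{j-|V|}(dx_{V^c}).
\]
Its generating function is $\mathcal E(v)=\sum_jI_j(v^{\otimes j})/j!=e^{-\int v\,d\mu}\prod_{x\in\zeta}(1+v(x))$. Under $P_\nu$ this has the mean $\exp\big(\sum_{s\ge2}\int v^{\otimes s}dK_s/s!\big)$. By polarization and a monotone class argument,
\begin{equation}\label{mean}
E_{P_\nu}I_j(h)=\sum_\pi\int h\,d\bigotimes_{V\in\pi}K_{|V|},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ without singletons. Under $\Pi_\mu$ the mean is zero for $j\ge1$. Splitting according to whether $\kappa_s\le1$, we write each $K_s$, $s\ge2$, as a measure whose density has $L^2$ norm at most $1$ plus a measure of mass at most $1$. So (\ref{mean}) is at most $C\|h\|_*$ in absolute value for $j\le2m$.

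The identity $\mathcal E(v)\mathcal E(v')=\mathcal E(v+v'+vv')e^{\int vv'd\mu}$ holds for every configuration, and so does the product formula that it implies. Namely, for $W=I_r(g)$, the square $W^2$ is a linear combination, with coefficients depending only on $r$, of the integrals $I_j(h)$ with
\[
h(x,y,z)=\int g(x,z,t)\,g(y,z,t)\,\mu^i(dt).
\]
Here $x,y,z,t$ are groups of variables, possibly empty, and $i$ is the size of $t$. Apply the Cauchy--Schwarz inequality in $t$, integrate over the free variables of $y$, and then over those of $x$ and $z$. This gives $\|h\|_*\le\|g\|_*^2$. Hence $EW^2\le C$ under both laws. By (\ref{g}), (\ref{mean}) and $g\ge0$,
\[
J_r-o(1)\le E_{P_\nu}W-E_{\Pi_\mu}W\le C\sqrt{d(\nu)}\to0,
\]
a contradiction. $\blacksquare$

\medskip
The next lemma connects the series with cluster measures. Its first step uses the duplication of variables familiar from statistical mechanics.

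\begin{lemma}
Under A1--A2 there are cluster measures $\nu_n^-$ and $\nu_n^+$, both of intensity $n\,dt$ on $[0,p]$, such that the distance between the law of $\xi_n(p)$ and $P_{\nu_n^\pm}$ tends to zero. For $2\le r\le m$ they satisfy
\[
K_r^-\le nM_r\le K_r^++K_r'\quad\text{on }[0,p]^r,
\]
where $K_r'$ is a measure whose mass tends to zero.
\end{lemma}
\textbf{Proof.} Take $L=\lfloor w/m\rfloor$ for $\nu_n^-$ and $L=w$ for $\nu_n^+$. A \emph{group} is a maximal set of exceedances whose successive gaps are at most $L$. It is \emph{large} if it has more than $m$ members. A time $t$ is \emph{free} if there is no exceedance in $(t-L,t]$. This has probability $\pi_0\ge1-Lp\to1$. The sequence is ergodic, so all groups are finite.

Consider $r\le m$ members of a large group that have diameter at most $w$. Adding neighbouring members one at a time, we extend them to $m+1$ exceedances of diameter at most $mw$. By stationarity and A2,
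\begin{equation}\label{large}
nE\,\#\{\text{such $r$-tuples whose first member is }0\}\le C\varepsilon_n\to0,\qquad1\le r\le m.
\end{equation}

\emph{Step 1: regeneration at free times.} Put $V_i=\min(U_i,p)$, $Y=(V_i)_{i\le0}$ and $Z=(V_i)_{i>L}$. Let $O$ be the event that $L$ is free, and let primes denote an independent copy of the sequence. The signed measure
\begin{equation}\label{dup}
E\big[1_{O\cap O'}\,(\delta_Y-\delta_{Y'})\otimes(\delta_Z-\delta_{Z'})\big]
\end{equation}
is $2\pi_0^2$ times the difference between the law of $(Y,Z)$ given $O$ and the product of its marginals.

Fix an even $s\ge4/\delta$. Divide $\{1,\dots,L\}$ into $s$ consecutive blocks, each of length at least $l=\lfloor L/s\rfloor$. Let $z_j$ indicate that block $j$ contains an exceedance of either copy. Then
\[
1_{O\cap O'}=\sum_{j=1}^s(-1)^{j-1}z_1\cdots z_{j-1}\prod_{i>j}(1-z_i)+z_1\cdots z_s .
\]
The $j$th summand does not involve block $j$. If the two sides of this block were independent, its contribution to (\ref{dup}) would have the factor $E[z_1\cdots z_{j-1}(\delta_Y-\delta_{Y'})]$, which vanishes by the symmetry between the copies. So this contribution has norm at most $C\beta(l)$. Using every second block, we also get $Ez_1\cdots z_s\le(2Lp)^{s/2}+C\beta(l)$. By A1, the measure (\ref{dup}) has norm $o(1/n)$.

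Call the piece of $(V_i)$ after a free time, up to and including the next free time, a \emph{cycle}. Let $\Gamma$ be the law of the cycle after time $0$, given that $0$ is free. We have shown that
\[
E\big[1\{t\text{ is free}\}\,\TV\big(\mathrm{Law}(\text{next cycle}\mid V_i,\ i\le t),\Gamma\big)\big]=o(1/n).
\]
Couple the cycles one at a time and sum over $0\le t<n$. With probability $1-o(1)$, the times $0$ and $n$ are free and $V_1,\dots,V_n$ agree with a concatenation of independent cycles of law $\Gamma$.

\emph{Step 2: the number of groups.} With a probability $\theta\le p/\pi_0$ a cycle contains one group; otherwise it has length one and contains no exceedance. Let $\Gamma_1$ be the law of a cycle given that it contains a group, and let $\tau+1$ be its length. Then $\tau$ is at most $L$ times the size of the group. Kac's formula for the mean return time gives $1/\pi_0=1+\theta E\tau$.

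For independent cycles, consider the event that a cycle ends at time $n$ and that exactly $j$ of the cycles so far contain groups. On this event these $j$ cycles have the density
\[
\binom Nj\theta^j(1-\theta)^{N-j}\,1\{N\ge j\},\qquad N=n-\tau_1-\dots-\tau_j,
\]
with respect to $\Gamma_1^j$. Compare this with the model in which $j$ is Poisson with mean $\lambda=n\theta\pi_0$ and the $j$ cycles are independent with law $\Gamma_1$.

In the latter model $\lambda\Gamma_1$ is $n$ times the stationary rate of groups. So the values of the exceedances have intensity exactly $n\,dt$ on $[0,p]$, and large groups account for $o(1)$ of it, by (\ref{large}) with $r=1$. In particular $m\lambda\ge np-o(1)\to\infty$. Kac's formula gives $E(\theta N)=\lambda$. The large groups contribute $o(L)$ in mean to $\sum\tau_i$, and the contribution of the others has standard deviation at most $mL\sqrt\lambda$. Since $\theta L\to0$, we get
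\[
\theta N=\lambda+o_P(\sqrt\lambda),\qquad j=\lambda+O_P(\sqrt\lambda).
\]
By Stirling's formula, the ratio of the above density to $e^{-\lambda}\lambda^j/j!$ tends to one in probability. Hence the distance between the two models tends to zero.

\emph{Step 3: the cluster measures.} In the Poisson model keep only the values of the exceedances, and dissolve the large groups. This changes the law by $o(1)$ and defines $\nu_n^\pm$. By stationarity, for $r\ge2$,
\[
K_r^\pm=n\sum P\big((U_{j_1},\dots,U_{j_r})\in\cdot\,,\ j_1,\dots,j_r\text{ lie in one group that is not large}\big),
\]
where the sum is over distinct indices with $j_1=0$. If $L=\lfloor w/m\rfloor$, such a group has diameter at most $w$, so $K_r^-\le nM_r$. If $L=w$, exceedances of diameter at most $w$ always lie in one group, and (\ref{large}) bounds the contribution $K_r'$ of the large groups. $\blacksquare$

\medskip
The last lemma is needed only for Theorem 3(a). It is an elementary form of the bounds of Kabanov, Liptser and Shiryaev (1986), with the level in the role of time.

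\begin{lemma}
Let $\xi$ be a simple point process on $(u,\infty)$ with a finite mean number of points, and let $\xi_x$ be its restriction to $(x,\infty)$. Suppose that a jointly measurable random function $G\ge0$ satisfies
\begin{equation}\label{comp}
E\sum_{x\in\xi}H(x,\xi_x)=\int_u^\infty E[H(x,\xi_x)G(x)]\,dx
\end{equation}
for all bounded measurable $H$. Let $\Pi$ be a Poisson process with an integrable intensity $\mu(x)>0$. Then $\TV(\xi,\Pi)\le\sigma/2+\sigma^2$, where
\[
\sigma^2=\int_u^\infty\frac{E(G(x)-\mu(x))^2}{\mu(x)}\,dx .
\]
\end{lemma}
\textbf{Proof.} For $|\varphi|\le1/2$ put $V(x,\zeta)=E\varphi(\zeta+\Pi|_{(u,x]})$ and $H(x,\zeta)=V(x,\zeta+\delta_x)-V(x,\zeta)$. The function $V$ is absolutely continuous in $x$, with derivative $\mu H$. Follow $V(x,\xi_x)$ and its square as $x$ decreases from $\infty$ to $u$. This gives
\begin{align*}
\varphi(\xi)-E\varphi(\Pi)&=\sum_{x\in\xi}H-\int H\mu\,dx,\\
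\varphi(\xi)^2-(E\varphi(\Pi))^2&=\sum_{x\in\xi}H(2V+H)-\int H(2V+H)\mu\,dx+\int H^2\mu\,dx,
\end{align*}
with all functions evaluated at $(x,\xi_x)$. Put $v^2=E\int H^2\mu\,dx<\infty$. Since $|2V+H|\le1$, the second identity, (\ref{comp}) and the Cauchy--Schwarz inequality give $v^2\le1/4+v\sigma$. Hence $v\le1/2+\sigma$. The first identity gives $|E\varphi(\xi)-E\varphi(\Pi)|\le v\sigma$. $\blacksquare$

\section{Proofs}

{\bf The proof of Theorem 1.}\\

By Lemma 3, $D_n(p)=d(\nu_n^\pm)+o(1)$ for both signs. Let $\mu=n\,dt$ on $[0,p]$. The functional $K\mapsto\int\min(1,dK/d\mu^r)\,dK$ takes the value $J_{n,r}(p)$ at the restriction of $nM_r$ to $[0,p]^r$. The function $t\min(1,t)$ is increasing with Lipschitz constant $2$. So the functional is increasing, and adding a measure raises it by at most twice the added mass. Lemma 3 therefore yields
\[
J_r(\nu_n^-)\le J_{n,r}(p)\le J_r(\nu_n^+)+o(1).
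\]
Sufficiency now follows from Lemma 1 applied to $\nu_n^-$, and necessity from Lemma 2 applied to $\nu_n^+$. $\blacksquare$\\

\noindent{\bf The proof of Theorem 2.}\\

By (\ref{sandwich}) and monotonicity, it is enough to show that $D_n(p)\to0$ for $p=n^{-\varepsilon}$, $0<\varepsilon<1$. Take $w=\lceil\ln^2n\rceil$, so that A1 holds, and let $\Fb(u)=p$.

Let $\|\cdot\|$ be the norm of $\ell^{\gamma/(\gamma-1)}$ if $\gamma>1$, and of $\ell^\infty$ if $\gamma\le1$. Then $\|v\|^\gamma$ is the best constant in
\begin{equation}\label{holder}
\Big|\sum v_te_t\Big|^\gamma\le\|v\|^\gamma\sum|e_t|^\gamma .
\end{equation}
Write $a=(a_t)$ and $I=\|a\|^{-\gamma}$, and recall that $|a_t|\le C\rho^t$ for some $\rho<1$. Below, $\theta<1$ is arbitrary and $x>0$. The constants may depend on $\theta$ and $r$, but not on the distinct indices $j_1,\dots,j_r$.

\emph{Joint tails.} Write $X_{j_1}+\dots+X_{j_r}=\sum v_t\eta_t$. For a fixed $B\ge\|v\|$ we have
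\begin{equation}\label{ld}
P\Big(\sum v_t\eta_t>x\Big)\le C\exp(-\theta(x/B)^\gamma).
\end{equation}
Indeed, separate the at most $rT$ innovations $\eta_{j_s-t}$ with $0\le t<T$. Their contribution satisfies such a bound for every $\theta<1$, by (\ref{holder}) and $Ee^{\theta|\eta_0|^\gamma}<\infty$. For fixed $\varepsilon'>0$, the remaining sum exceeds $\varepsilon'x$ with probability at most $r\sum_{t\ge T}P(|\eta_0|>c\varepsilon'x\rho^{-t/2})$. For large $T$ this is $O(\exp(-(x/B)^\gamma))$ as $x\to\infty$, and (\ref{ld}) follows.

For $r=1$ we have $\|v\|=\|a\|$. For $r=2$ the supremum of $\|v\|$ over the indices is less than $2\|a\|$. If $\gamma\le1$, this holds because the largest $|a_t|$ is unique. If $\gamma>1$, it follows from strict convexity and from $\|v\|\to2^{1-1/\gamma}\|a\|$ as the lag grows. Hence, for some $\delta>0$,
\begin{equation}\label{tails}
P(X_0>x)\le Ce^{-\theta Ix^\gamma},\qquad\sup_{j\ne0}P(X_0>x,X_j>x)\le Ce^{-(1+\delta)Ix^\gamma}.
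\end{equation}
For general $r$ we have $\|v\|_\infty\le\|a\|_1$ and $\|v\|_1\le r\|a\|_1$. So (\ref{ld}) gives
\begin{equation}\label{many}
P(X_{j_1}>x,\dots,X_{j_r}>x)\le C\exp\big(-\theta r^{\min(\gamma,1)}\|a\|_1^{-\gamma}x^\gamma\big).
\end{equation}

\emph{Densities.} Choose $e_0,\dots,e_T$ with $\sum a_te_t=1$ and $\sum|e_t|^\gamma<I/\theta$. The marginal density is $f(x)=Eq(x-\sum_{t\ge1}a_t\eta_{-t})$. Restrict this expectation to the event that $|\eta_{-t}-xe_t|\le1$ for $1\le t\le T$ and $|\sum_{t>T}a_t\eta_{-t}|\le C$. We obtain
\begin{equation}\label{low}
f(x)\ge c\,e^{-Ix^\gamma/\theta}.
\end{equation}
In particular $u^\gamma\ge c\ln n$, so (\ref{many}) implies A2 when $m$ is large enough.

Given all other innovations, the map from $(\eta_{j_s})_{s\le r}$ to $(X_{j_s})_{s\le r}$ is affine. In time order its matrix is triangular, with unit diagonal and bounded entries, so its inverse is bounded. Thus the joint density $f_r(x_1,\dots,x_r)$ is the expectation of a product of $r$ values of $q$, and a bounded change of the $x_s$ changes their arguments by bounded amounts. For bounded $y$ we have $q(e)\le Cq(e+y)^\theta$. By Jensen's inequality, $f_r(x)\le Cf_r(x+y)^\theta$ for all $y\in[0,1]^r$. Therefore
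\[
f_r(x)\le C\,P(X_{j_1}>x_1,\dots,X_{j_r}>x_r)^\theta .
\]

Let $y_1\ge y_2$ be the two largest coordinates of $x\in(u,\infty)^r$, and put $Y=\max(y_1^\gamma,(1+\delta)y_2^\gamma)$. By (\ref{tails}), $f_r(x)\le Ce^{-\theta^2IY}$. On the other hand, $\sum x_s^\gamma\le(1+\frac{r-1}{1+\delta})Y$, and the factor here is less than $r$. Taking $\theta$ close to one and using (\ref{low}), we get
\[
\frac{f_r(x)^r}{f(x_1)\cdots f(x_r)}\le Ce^{-cy_1^\gamma}.
\]
The density $c_r$ is a sum of at most $(2w)^{r-1}$ copula densities. So (\ref{simple}), Minkowski's inequality and a change of variables give
\[
J_{n,r}(p)\le(2w)^r\sup_{j_1,\dots,j_r}\int_{(u,\infty)^r}\Big(\frac{f_r(x)^r}{f(x_1)\cdots f(x_r)}\Big)^{1/(r-1)}dx\le Cw^re^{-cu^\gamma}\to0.
\]
Theorem 1 completes the proof. $\blacksquare$\\

\noindent{\bf The proof of Theorem 3.}\\

Since $S$ is concave and increasing,
\begin{equation}\label{sub}
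q(x)q(y)\le q(0)q(x+y).
\end{equation}
Put $\psi(x)=q(x)/q(ax)\le1$. As $x\to\infty$ we have $-\ln\psi(x)/\ln x\to\vartheta$, and $\psi(x)\asymp x^{-\vartheta}$ if $\gamma=2$. Here $\asymp$ means that the ratio stays between two positive constants. We also have
\begin{equation}\label{rough}
P\Big(\sum_{t\ge0}a^t|\eta_t|>y\Big)\le\sum_{t\ge0}P(|\eta_0|>cya^{-t/2})\le Ce^{-S(y)/2},\qquad y\ge1.
\end{equation}

\emph{The marginal density.} We show that $f\asymp q$. With $R=aX_{-1}$ we have $f(x)=Eq(x-R)$, so $f\ge cq$ by (\ref{sub}). For the upper bound fix $a<a'<1$ and let $x$ be large. If $R<0$, then $q(x-R)\le q(x)$. If $0\le R\le ax/a'$, then
\[
S(x)-S(x-R)\le CRS'(x)\le CRS'(R)\le C\ln^{\gamma-1}(R+e^\gamma),
\]
and the exponential of the right side is integrable by (\ref{rough}). The density of $R$ is $f(\cdot/a)/a$. So $f^*(x)=\sup_{y\ge x}f(y)$ satisfies
\[
f^*(x)\le Cq(x)+a^{-1}f^*(x/a').
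\]
The function $f^*$ decreases faster than any power, because $f(x)\le q(x/2)+CP(R>x/2)$. Also $q(x/a')/q(x)\to0$. Iterating the last display, we get $f\le Cq$.

It follows that $\Fb\asymp q/S'$ on $[0,\infty)$ and $b\ln^\gamma x_n\sim\ln n$. For $y$ and $z$ within fixed positive multiples of $x_n$,
\begin{equation}\label{ratio}
\ln\frac{\Fb(y)}{\Fb(z)}=(1+o(1))\,s_n\ln\frac zy+O(1),\qquad s_n=b\gamma\ln^{\gamma-1}x_n\to\infty .
\end{equation}
This gives the stated asymptotics of $\ln k_n^*$. From now on $p=\Fb(u)\to0$ and $np\to\infty$.

\emph{Part (a).} Let $f_i$ and $F_i$ be the conditional density and distribution function of $X_i$ given all other $X_j$, $j\in\mathbb Z$. Thus $f_i(x)$ is proportional to $q(x-aX_{i-1})q(X_{i+1}-ax)$. Put
\[
h_i=f_i/F_i,\qquad g_i(x)=1\{X_i\le x\}h_i(x),\qquad G=g_1+\dots+g_n .
\]
Given the other observations, $g_i(x)$ has the mean $f_i(x)$. On $\{X_i\le x\}$ the sample points above $x$ do not depend on $X_i$. Hence (\ref{comp}) holds for the sample points above $u$, and $EG=nf$.

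With $e=x-aX_{i-1}$ and $e'=X_{i+1}-ax$,
\[
\frac1{h_i(x)}=\int_0^\infty\frac{q(e-y)\,q(e'+ay)}{q(e)\,q(e')}\,dy .
\]
Restrict the integral to $e^+\le y\le e^++1$, where $e^+=\max(e,0)$, and use (\ref{sub}). This gives $h_i(x)\le C\psi(e^+)\le C$. Consequently
\[
Eg_0(x)^2=f(x)E[h_0(x)\mid X_0=x]\le C\int\psi(e^+)\,q(e)\,q\big((x-e)/a\big)\,de .
\]
The variable $g_i(x)$ is a bounded function of $X_{i-1},X_i,X_{i+1}$. We bound the covariances by $Eg_0(x)^2$ at lags up to a large multiple of $S(x)$, and by geometric mixing at the other lags. Then $\Var G(x)\le Cn\big(S(x)Eg_0(x)^2+q(x)^2\big)$. So in Lemma 4, with $\mu=nf$,
\begin{equation}\label{sig}
\sigma^2\le C\int_u^\infty\Big(\frac{S(x)Eg_0(x)^2}{q(x)}+q(x)\Big)dx .
\end{equation}

The integrand does not depend on $n$, so it remains to check that it is integrable over $x>0$. Put $y=x-e$, and use $q(y/a)=q(y)\psi(y/a)$ and $S(x)\le CS(|e|)S(|y|)$. The integral of the first term is at most
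\[
C\iint_{e+y>0}\psi(e^+)\,\psi(y/a)\,\frac{q(e)q(y)}{q(e+y)}\,S(|e|)S(|y|)\,de\,dy .
\]
The fraction is at most $q(0)$ for $e\ge0$, by (\ref{sub}), and at most $q(e)$ for $e<0$. Since $\vartheta>1$, the function $\psi(x)S(|x|)$ is integrable, so the double integral is finite. Thus (\ref{sig}) tends to zero, and (a) follows from Lemma 4 and (\ref{sandwich}).

\emph{Parts (b) and (c).} Suppose first that $a^{3/2}x_n\le u\le x_n$. Then $np=n^{o(1)}$ by (\ref{ratio}), and A1 holds with $w=\lceil\ln^2n\rceil$. For $j\ge1$ the variable $X_j-a^jX_0$ is independent of $X_0$. By (\ref{rough}), its modulus exceeds $\sqrt u$ with probability at most $n^{-c}$. Hence
\[
P(X_0>u,X_j>u)\le\Fb\big((u-\sqrt u)a^{-j}\big)+pn^{-c}.
\]
Since $\Fb(x/a)/\Fb(x)\to0$, it follows that
\[
n\sum_{j=2}^{2w}jP(X_0>u,X_j>u)\le Cn\Fb(a^{-1/4}x_n)+o(1)\to0 .
\]
So A2 holds with $m=2$, and the lags other than $\pm1$ change $J_{n,2}(p)$ by $o(1)$. The lags $1$ and $-1$ differ only by a transposition of the coordinates. By Theorem 1, $D_n(p)\to0$ if and only if
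\[
n\iint_{x,y>u}f(x)\,q(y-ax)\min\Big(1,\frac{q(y-ax)}{nf(y)}\Big)dx\,dy\to0 .
\]

The region $|y-ax|>\sqrt u$ contributes at most $np\cdot n^{-c}\to0$. Outside it $x>(u-\sqrt u)/a$ and $f(y)\asymp q(ax)$, because shifts of order $\sqrt u$ change $q$ and $\psi$ only by bounded factors at these levels. For a lower bound we keep only $x>u/a$ and $0\le y-ax\le1$. The criterion therefore becomes
\begin{equation}\label{crit}
\int_{u/a}^\infty\min\big(nq(x),\psi(x)\big)\,dx\to0 .
\end{equation}

Let $\vartheta<1$. For large $n$ and $x\ge x_n$ we have $nq(x)\le CS'(x)\le\psi(x)$. So the integral in (\ref{crit}) is comparable to $n\Fb(u/a)$ if $u/a\ge x_n$, and is bounded away from zero otherwise. Thus (\ref{crit}) means that $\Fb(u/a)/\Fb(x_n)\to0$. By (\ref{ratio}), this is equivalent to $np/k_n^*=\Fb(u)/\Fb(ax_n)\to0$.

Let $\vartheta=1$, so that $\psi(x)\asymp1/x$. For every $\varepsilon>0$, the part of the integral over $x\ge x_n$ is at most $C\varepsilon+Cn\Fb((1+\varepsilon)x_n)$, so it tends to zero. For $u/a\le x\le x_n$ we have $nq(x)\ge cS'(x_n)\ge\psi(x)$. Thus (\ref{crit}) means that $\limsup\ln(ax_n/u)\le0$. By (\ref{ratio}), this is equivalent to $\limsup\,\ln(np)/\ln k_n^*\le1$.

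Finally, suppose that $u<a^{3/2}x_n$ infinitely often. Then both conditions fail, and they still fail after $u$ is replaced by $\max(u,a^{3/2}x_n)$. By monotonicity $D_n(p)\not\to0$. Neither condition changes when $p$ is multiplied by a constant, so (\ref{sandwich}) gives (b) and (c). $\blacksquare$\\

\noindent{\bf The proof of Corollary 1.}\\

For every $\gamma$, the two laws of the order statistics are at distance $\Delta_{n,k}$. This gives the statements on limit laws and on the level. Let $\pi_n(\alpha)$ be the best power at level $\alpha$ under independence. The Neyman--Pearson test has power $\pi_n(\alpha)+o(1)$ for the series. Any test of level $\alpha+o(1)$ for the series also has level $\alpha+o(1)$ under independence, so its power for the series is at most $\pi_n(\alpha+o(1))+\Delta_{n,k}$. Since $\pi_n$ is concave with values in $[0,1]$, this is at most $\pi_n(\alpha)+o(1)$. $\blacksquare$

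\section{References}
\begin{enumerate}
\item[\bf 1] Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} \textbf{17}, 9--25.
\item[\bf 2] Bai, Z., Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} \textbf{131}, 528--552.
\item[\bf 3] Barbour, A.D., Holst, L., Janson, S. (1992). \emph{Poisson Approximation.} Oxford University Press.
\item[\bf 4] Barbour, A.D., Novak, S.Y., Xia, A. (2002). Compound Poisson approximation for the distribution of extremes. \emph{Adv. Appl. Probab.} \textbf{34}, 223--240.
\item[\bf 5] Davis, R.A., Resnick, S.I. (1988). Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. \emph{Stochastic Process. Appl.} \textbf{30}, 41--68.
\item[\bf 6] Drees, H. (2000). Weighted approximations of tail processes for $\beta$-mixing random variables. \emph{Ann. Appl. Probab.} \textbf{10}, 1274--1301.
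\item[\bf 7] Gong, S., Wu, Y., Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.
\item[\bf 8] Han, Y., Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item[\bf 9] Hsing, T. (1991). On tail index estimation using dependent data. \emph{Ann. Statist.} \textbf{19}, 1547--1569.
\item[\bf 10] Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} \textbf{71}, 19--35.
\item[\bf 11] Kulik, R., Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. \emph{Stochastic Process. Appl.} \textbf{121}, 109--134.
\item[\bf 12] Last, G., Penrose, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} \textbf{150}, 663--690.
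\item[\bf 13] Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} \textbf{10}, 1181--1197.
\item[\bf 14] Mokkadem, A. (1988). Mixing properties of ARMA processes. \emph{Stochastic Process. Appl.} \textbf{29}, 309--315.
\item[\bf 15] Rodionov, I.V. (2016). Discrimination between close hypotheses about Weibull and log-Weibull type distributions by the higher order statistics. arXiv:1606.08628.
\item[\bf 16] Rodionov, I.V. (2017). On discrimination between two close distribution tails. arXiv:1702.05641.
\item[\bf 17] Rodionov, I.V. (2023). Location- and scale-free procedures for distinguishing between distribution tail models. arXiv:2301.03894.
\item[\bf 18] Rootz\'en, H. (1983). The rate of convergence of extremes of stationary normal sequences. \emph{Adv. Appl. Probab.} \textbf{15}, 54--80.
\item[\bf 19] Rootz\'en, H. (1986). Extreme value theory for moving average processes. \emph{Ann. Probab.} \textbf{14}, 612--652.
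\item[\bf 20] Watts, V., Rootz\'en, H., Leadbetter, M.R. (1982). On limiting distributions of intermediate order statistics from stationary sequences. \emph{Ann. Probab.} \textbf{10}, 653--662.
\end{enumerate}

\end{document}
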